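\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\err}{\operatorname{err}}

\title{\bf Noisy Measurements of Mixing Signals are $L$-mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent non-asymptotic bounds for the Bartlett and Welch spectrum estimators assume that the data are $L$-mixing. This property is usually verified one model at a time, from a causal filter or a Markov structure. We show that measurement noise makes such structure unnecessary. If a stationary signal has all moments and is $\beta$-mixing at a geometric or stretched exponential rate, then adding white Gaussian noise of any positive variance produces an $L$-mixing process. In fact, the noisy data are a causal function of an i.i.d.\ sequence, and two copies driven by the same inputs become identical after a time with finite moments of all orders. The result extends to other noise densities, to non-causal filters, and to some deterministic chaotic signals. The noise cannot be omitted: we construct a bounded, geometrically $\beta$-mixing signal that is not $L$-mixing for any choice of $\sigma$-algebras.
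\end{abstract}

\section{Introduction}

$L$-mixing, introduced by Gerencs\'er \cite{G89}, is a dependence condition used in system identification and stochastic approximation. Zheng and Lamperski \cite{ZL24,ZL25} used it to bound the finite-sample errors of the Bartlett and Welch estimators on nonlinear data. The reach of such bounds depends on which time series are $L$-mixing. This is hard to read off from the law of a series, because the definition asks for $\sigma$-algebras that are exactly independent of the past and yet nearly determine the future. The physical dependence theory of Wu \cite{Wu} poses a similar difficulty, since it starts from a causal representation by i.i.d.\ inputs.

The known constructions use a model. They cover stable causal filters \cite{G89,ZL24}, Markov chains with a Doeblin condition \cite{G02}, and chains with drift and minorization conditions \cite[Example 7.1]{GR}. Even for an ergodic autoregression, the natural inputs may fail to give a useful representation \cite{DT}. Classical mixing coefficients, in contrast, depend only on the law and need no model \cite{Br}. Conditions under which physical dependence implies mixing are given in \cite{He}. Here we are concerned with the opposite direction.

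We prove that sufficiently fast $\beta$-mixing implies $L$-mixing as soon as the signal is measured with independent noise, however weak. No Markov property, causal representation or density is assumed for the signal. We also prove that the implication is false without noise.

The main step is to show that the predictor of the noisy data forgets the remote past quickly. The closest earlier work is that of van Handel \cite{vH} and Tong and van Handel \cite{TvH}. They show that $\beta$-mixing survives conditioning on nondegenerate observations, in \cite{TvH} without a Markov assumption, but they obtain no rate. Rates for Markov signals appear, for example, in \cite{DFMP}. We obtain a rate from a regeneration formula in which the weights are signed measures.

Section~\ref{sec:setup} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:prop} establishes the regeneration estimate, which Section~\ref{sec:proofs} uses to prove the positive results. Section~\ref{sec:ex} builds the noise-free counterexample, and Section~\ref{sec:concl} concludes.

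\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

We write $y_I=(y_t)_{t\in I}$, and $\|\cdot\|_q$ for the $L_q$ norm. The letters $c,C$ denote positive constants that may depend on the model and may change between uses. A sequence is \emph{rapidly decreasing} if it is $O(n^{-r})$ for every $r$. It is \emph{stretched exponential} if it is $O(\exp(-n^c))$ for some $c>0$.

For a signed measure, $\|\sigma\|$ is its total variation norm, and $\TV(P,Q)=\frac12\|P-Q\|$. For random elements put $\beta(U,V)=\TV(P_{UV},P_U\otimes P_V)$. The mixing coefficients of a stationary sequence $x$ are $\beta(n)=\beta(x_{\le0},x_{>n})$. We use three elementary facts.
\begin{enumerate}[(B1)]
\item Suppose that each of $r$ random elements is a function of $x$ on a time interval and of its own independent randomness, and that the intervals are separated by gaps of at least $n$ samples. Then their joint law is within $(r-1)\beta(n)$ of the product of the marginals in $\TV$.
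\item Changing the law of $(U,V)$ by $\eta$ in $\TV$ changes $\beta(U,V)$ by at most $3\eta$.
\item For $z>1$, $P(dP/dQ>z)\le \TV(P,Q)/(1-1/z)$. Here $dP/dQ=\infty$ on the singular part of $P$.
\end{enumerate}

\subsection{$L$-mixing processes}

Let $(\cF_t)$ be increasing and $(\cF_t^+)$ decreasing $\sigma$-algebras, with $\cF_t$ independent of $\cF_t^+$ for each $t\ge0$. For a process $y$ adapted to $(\cF_t)$, set
\[
M_q=\sup_{t\ge0}\|y_t\|_q,\qquad
\gamma_q(n)=\sup_{t\ge n}\big\|y_t-\E[y_t\mid\cF^+_{t-n}]\big\|_q,\qquad
\Gamma_q=\sum_{n\ge0}\gamma_q(n).
\]
The process is \emph{$L$-mixing} if $M_q$ and $\Gamma_q$ are finite for all $q\ge1$. The $\sigma$-algebras need not come from i.i.d.\ inputs. For instance, every stationary $m$-dependent process with all moments is $L$-mixing, with $\cF_t=\sigma(y_{\le t})$ and $\cF_t^+=\sigma(y_{>t+m})$.

\subsection{Problem and Algorithm}

Let $(x_t)_{t\in\mathbb Z}$ be strictly stationary in a standard Borel space, and let $h$ be a measurable map into $\RR^d$. The data are
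\[
y_t=s_t+w_t,\qquad s_t=h(x_t).
\]
Our assumptions are the following.
\begin{enumerate}[{A}1)]
\item $\beta(n)\le C\exp(-cn^a)$ for some $a\in(0,1]$.
\item The $w_t$ are i.i.d.\ and independent of $x$. Their density satisfies $c\exp(-C|v|^C)\le\varphi(v)\le C$.
\item $s_0$ and $w_0$ have finite moments of all orders.
\end{enumerate}
Nondegenerate Gaussian and Laplace noises are allowed. The \emph{bounded geometric case} is the case in which $h$ is bounded and $a=1$.

Given a unit window $v\in\RR^M$ and a shift $K\le M$, the Welch estimator with $k$ segments is
\[
\hat\Phi^y_k(\omega)=\frac1k\sum_{j=0}^{k-1}\hat y_j\hat y_j^*,\qquad
\hat y_j=\sum_{t=0}^{M-1}v_te^{-2\pi \mathrm i t\omega}y_{jK+t}.
\]
The Bartlett estimator has $K=M$ and a constant window.

\subsection{Comparison with Assumptions from \cite{ZL24}}

A footnote in \cite{ZL24} hypothesizes that measurements of $V$-uniformly ergodic Markov chains are $L$-mixing. Stationary chains of this kind satisfy A1 with $a=1$ \cite{Br}. For noisy measurements with all moments, Theorem~\ref{thm:main} therefore confirms the hypothesis and shows that the Markov property plays no role. Proposition~1 of \cite{ZL24} treats linear processes with a causal filter. Corollary~\ref{cor:two} removes both linearity and causality when the memory is stretched exponential and the measurement is noisy.

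\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume A1--A3. On an extension of the probability space there are an i.i.d.\ sequence $(\xi_t)$ and a measurable map $F$ such that
\[
y_t=F(\xi_t,\xi_{t-1},\dots)\quad\text{almost surely, for all }t.
\]
Let $y'$ be obtained by replacing $\xi_{\le0}$ with an independent copy. Then
\[
\pi(n)=\PP(y_t\ne y_t'\text{ for some }t\ge n)
\]
is rapidly decreasing, and is stretched exponential in the bounded geometric case. In particular, $y$ is $L$-mixing with respect to $\cF_t=\sigma(\xi_{\le t})$ and $\cF_t^+=\sigma(\xi_{>t})$, and
\[
\gamma_q(n)\le 2M_{2q}\,\pi(n)^{1/(2q)}.
\]
\end{theorem}

\begin{remark}
The two copies agree exactly. Hence every measurable function of finitely many consecutive samples is also $L$-mixing, provided it has all moments. This includes quantized measurements. The physical dependence measures \cite{Wu} of all these processes are rapidly decreasing in every $L_q$.
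\end{remark}

The proof rests on a forgetting bound. For $n\ge1$ let
\[
\cY_n=\sigma(y_{(-n,0]}),\qquad \cA_n=\sigma(x_{\le -n},y_{\le0}).
\]
For $n\le n'$ these satisfy $\cY_n\subset\cY_{n'}\subset\cA_{n'}\subset\cA_n$.

\begin{theorem}\label{thm:forget}
Assume A1--A3. Let $\cE(n)$ be the supremum of $\|\E[f\mid\cA_n]-\E[f\mid\cY_n]\|_1$ over all measurable functions $f$ of $x_{\ge0}$ with values in $[0,1]$. Then $\cE(n)$ is rapidly decreasing, and is stretched exponential in the bounded geometric case.
\end{theorem}

The next result shows that Theorem~\ref{thm:main} is an effect of the noise.

\begin{theorem}\label{thm:ex}
There is a stationary, zero-mean scalar process with $|s_t|\le1/2$ and $\beta(n)\le8(2/3)^{n/2}$ for which $\Gamma_2=\infty$, on every probability space carrying it and for every choice of $(\cF,\cF^+)$.
\end{theorem}

With Gaussian noise, the signal itself need not be $\beta$-mixing.

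\begin{corollary}\label{cor:two}
Let $x$ satisfy A1, and let $s_t=h((x_{t+j})_{j\in\mathbb Z})$ have all moments. Suppose that
\[
\big\|s_0-\E[s_0\mid x_{[-r,r]}]\big\|_1\le C\exp(-cr^a).
\]
If $w$ is i.i.d.\ nondegenerate Gaussian noise independent of $x$, then $y=s+w$ satisfies the conclusions of Theorem~\ref{thm:main}, with $\pi$ rapidly decreasing.
\end{corollary}

For example, take fair bits $x_t$ and $s_t=\cos(2\pi\sum_{j\ge0}2^{-j-1}x_{t+j})$. Then $s_{t+1}=2s_t^2-1$. This signal is determined by its past, so it is not $L$-mixing. Its measurements in Gaussian noise are.

\begin{corollary}\label{cor:spec}
In the setting of Theorem~\ref{thm:main} or Corollary~\ref{cor:two}, let $s$ and $w$ have mean zero. For all $q\ge1$, $k\ge1$ and $\omega$, using the Frobenius norm,
\[
\big\|\hat\Phi^s_k(\omega)-\E\hat\Phi^s_k(\omega)\big\|_q\le
\big\|\hat\Phi^y_k(\omega)-\E\hat\Phi^y_k(\omega)\big\|_q\le \frac{b_q}{\sqrt k},
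\]
where $b_q$ depends only on $q$, an upper bound on $M/K$, and the law of $y$.
\end{corollary}

\section{Properties of Noisy Measurements}\label{sec:prop}

We assume A1--A3 throughout this section. Its goal is the following inequality.

\begin{proposition}\label{prop:key}
For every sufficiently large integer $k$ there is an integer $n_1=n_1(k)$ with the following property. If $n\ge1$ and $g$ is a function of $(x,y)_{>-n}$ with $|g|\le1$, then
\[
\|\E[g\mid\cA_{n+n_1}]\|_1\le\|\E[g\mid\cY_{n+n_1}]\|_1+\tfrac1{16}\max\big\{\|\E[g\mid\cA_n]\|_1,\ e^{-k}\big\}.
\]
Moreover $\log n_1\le k^{o(1)}$, and $n_1\le k^C$ in the bounded geometric case.
\end{proposition}

The idea is as follows. The noise occasionally hides a stretch of the signal. A hidden stretch long enough to decouple past and future to accuracy $e^{-k}$ is too rare to be useful. Short hidden stretches are much more common, and a short stretch at a random position can imitate a long one in $L_p$, for $p$ slightly larger than $1$.

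\subsection{Two Preliminary Facts}

For $1<p\le2$ and any conditional expectation $Q$, the martingale convexity inequality of Ricard and Xu \cite{RX} states that
\begin{equation}\label{eq:RX}
\|Qf\|_p^2+(p-1)\|f-Qf\|_p^2\le\|f\|_p^2 .
\end{equation}
The second fact uses positivity of the noise density in the manner of \cite{vH,TvH}.

\begin{lemma}\label{lem:equiv}
Let $\Xi=(x_{\le0},y_{\le0})$. The law $P$ of $(\Xi,y_{>0})$ and the product $P^\circ$ of its two marginals have the same null sets. Moreover, there are an integer $b$ and a Markov kernel $\mathsf K$ from $y_{[1,b]}$ to $\Xi$ with the following property. For every $t\ge b$, attaching $\Xi$ to $y_{[1,t]}$ by $\mathsf K$ gives a law within $1/2000$ in norm of the law of $(\Xi,y_{[1,t]})$.
\end{lemma}

\begin{proof}
Fix $j$. Under both laws, $y_{[1,j]}$ has a strictly positive Lebesgue density given $(\Xi,y_{>j})$. For an event $E$, let $E'$ be the set of $(\Xi,y_{>j})$ at which the section of $E$ has positive Lebesgue measure. If $E$ is null for one law, so is $E'$. Under the other law, $E'$ and hence $E$ then have probability at most $\beta(j)$. Letting $j\to\infty$ proves the first claim.

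The densities $\rho_t$ of $P$ with respect to $P^\circ$ on $(\Xi,y_{[1,t]})$ therefore converge in $L_1(P^\circ)$, by martingale convergence. Choose $b$ with $\|\rho_t-\rho_b\|_1\le1/2000$ for all $t\ge b$. Let $\mathsf K$ be the conditional law of $\Xi$ given $y_{[1,b]}$.
\end{proof}

\subsection{Blocks and Frames}

From now on $k$ is large, with a threshold that does not depend on $g$ or $n$. Set
\[
m=\lceil k^{2/a}\rceil,\quad \epsilon=m^{-20},\quad \theta=m^{-7},\quad R=km^7,\quad \Lambda=m^3,\quad p=1+1/\Lambda .
\]
Thus $m\ge k^2$ and $\theta R=k$. We call a quantity \emph{negligible} if it is $O(m^Ce^{-4k})$. By A1, $\beta(m)$ is negligible.

Let $\ell$, and then $u$, be the smallest positive integers with $\beta(\ell)\le\epsilon$ and $\ell\,\PP(|s_0|>u)\le\epsilon$. Put
\[
\delta=\min\Big\{\frac1{2m},\ \frac12\Big(\inf_{v\in[0,1]^d,\ |z|\le u}\varphi(v-z)\Big)^{\ell}\Big\},\qquad
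n_0=m\ell\lceil8R\delta^{-4}\rceil,\qquad n_1=n_0+b .
\]
By A1 and A3, $\ell=O((\log k)^{1/a})$ and $u\le k^{o(1)}$. By A2, $\log n_1=O(\log k+\ell u^C)$. In the bounded geometric case $\ell=O(\log k)$ and $u=O(1)$. This gives the claimed bounds on $n_1$.

Divide $(-n-n_0,-n]$ into \emph{frames}, each made of $m$ \emph{blocks} of $\ell$ samples. On these blocks we generate $y$ by the splitting device of Nummelin \cite{Nu}, applied to the noise. For a block $B$ let
\[
o_B=\mathbf 1\{\max_{t\in B}|s_t|>u\},\qquad \varphi_B(v)=\prod_{t\in B}\varphi(v_t-s_t).
\]
Given $x$, draw independent vectors $X_B$. The density of $X_B$ is $\varphi_B$ if $o_B=1$, and $(\varphi_B-\delta\mathbf 1_{[0,1]^{d\ell}})/(1-\delta)$ if $o_B=0$. In both cases it is at most $2\varphi_B$. Independently, \emph{mark} each block with probability $\delta$. If $B$ is marked and $o_B=0$, let $y_B$ be a fresh uniform point of $[0,1]^{d\ell}$. Otherwise let $y_B=X_B$. This gives the correct law of $(x,y)$.

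Put $Z_B=(o_B,X_B)$ and call $Z_B^-=(o_B,o_BX_B)$ its \emph{trace}. The trace is zero with probability at least $1-\epsilon$. Only the trace is needed to generate a marked block.

A frame is \emph{active} if its marked blocks are exactly those numbered $1,i,i+1,m$, for some $2\le i\le m-2$. Frames are active independently, with probability $(m-3)\delta^4(1-\delta)^{m-4}\ge\delta^4$. By Chernoff's bound, there are at least $R$ active frames except with probability $e^{-R}$. The \emph{layout} is the set of active frames. Given the layout, the indices $i$ are independent and uniform.

To an active frame associate
\[
V=(Z_1^-,Z_2,\dots,Z_{m-1},Z_m^-).
\]
Its law $\nu$ depends neither on the frame nor on the layout. The measurements in the frame are obtained from $V$ by a Markov kernel $T$. This kernel chooses $i$ uniformly, replaces $Z_i$ and $Z_{i+1}$ by their traces, and generates $y$ from the result. Let $\Pi$ be the kernel that ignores $V$ and draws from $T\nu$, and define the signed kernel
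\[
A=T-\theta\Pi .
\]
These kernels also act on densities, as maps from $L_p(\nu)$ to $L_p(T\nu)$. In this form $T$ is a contraction and $Af=Tf-\theta\nu(f)$.

\subsection{Contraction in One Frame}

\begin{lemma}\label{lem:one}
For all $f$, $\|Af\|_p\le(1+\theta)\|f\|_p$. There is a set $G$ with $\nu(G^c)\le640m^2\epsilon$ such that $\|Af\|_p\le(1-\theta/2)\|f\|_p$ whenever $f$ vanishes outside $G$.
\end{lemma}

\begin{proof}
The first claim is the triangle inequality. For the second, let $Q_i$ be conditional expectation under $\nu$ given $V$ with $Z_i,Z_{i+1}$ replaced by their traces. The last stage of $T$ is a Markov kernel, so
\begin{equation}\label{eq:avg}
\|Tf\|_p^p\le\frac1{m-3}\sum_{i=2}^{m-2}\|Q_if\|_p^p .
\end{equation}
The product $S=Q_{m-2}\cdots Q_2$ is the action on densities of a \emph{sweep}. The sweep resamples $(Z_2,Z_3)$ from its conditional law, then $(Z_3,Z_4)$, and so on. We first show that one sweep nearly forgets its initial state.

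Let $\nu'$ be $\nu$ conditioned on all traces being zero, so $\TV(\nu,\nu')\le m\epsilon$. On this event the sweep is a Gibbs sampler for $\nu'$. Under $\nu'$, (B1) and (B2) give $\beta(Z_{\le i},Z_{\ge i+2})\le4m\epsilon$, where the indices range over $2,\dots,m-1$.

Start the sweep from $\nu'$, so that every intermediate state has law $\nu'$. Step $i<m-2$ fixes the final value of $Z_i$ by drawing it from $\nu'(\cdot\mid Z_{<i},Z_{\ge i+2})$. Here $Z_{<i}$ are final values and $Z_{\ge i+2}$ are initial values. The mean $\TV$ distance between this law and $\nu'(\cdot\mid Z_{<i})$ is at most
\[
\beta(Z_{\le i},Z_{\ge i+2})+\beta(Z_{<i},Z_{\ge i+2})\le8m\epsilon .
\]
The last step draws $(Z_{m-2},Z_{m-1})$ exactly from $\nu'(\cdot\mid Z_{<m-2})$. Coupling step by step, the joint law of the initial and final states is within $8m^2\epsilon$ of $\nu'\otimes\nu'$. If $S_v$ is the law of the final state started from $v$, it follows that
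\[
\int\TV(S_v,\nu)\,\nu(dv)\le10m^2\epsilon .
\]

Let $G=\{v:\TV(S_v,\nu)\le1/64\}$. Markov's inequality gives the bound on $\nu(G^c)$. The map $f\mapsto S(\mathbf 1_Gf)-\nu(\mathbf 1_Gf)$ has norm at most $1/32$ on $L_1$ and at most $2$ on $L_\infty$. By Riesz--Thorin interpolation, its norm on $L_p$ is at most $2\cdot64^{-1/p}\le1/4$.

Now let $f$ vanish outside $G$, with $\|f\|_p=1$. If $\|f-\nu(f)\|_p\le1/2$, then
\[
\|Af\|_p=\|(1-\theta)Tf+\theta T(f-\nu(f))\|_p\le1-\theta/2 .
\]
Otherwise $\|f-Sf\|_p>1/4$. Telescoping gives $\|f-Sf\|_p\le\sum_i\|f-Q_if\|_p$, so $\|f-Q_if\|_p\ge1/(4m)$ for some $i$. For this $i$, \eqref{eq:RX} gives $\|Q_if\|_p^p\le1-(p-1)/(32m^2)$. By \eqref{eq:avg},
\[
\|Tf\|_p\le1-\frac{p-1}{64m^3}\le1-2\theta,
\]
and so $\|Af\|_p\le1-\theta$.
\end{proof}

\subsection{Contraction in Many Frames}

Fix the layout and number the active frames from right to left. Let $R'$ be the smaller of $R$ and their number. For $0\le r\le R'$ consider the record
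\[
W_r=(U_r,V_r,U_{r-1},\dots,V_1,U_0).
\]
It is $(x_{\le-n-n_1},y_{\le0})$ with the measurements in active frames $1,\dots,r$ replaced by $V_1,\dots,V_r$. The $U_j$ are the remaining stretches, possibly empty, and the leftmost one includes $x_{\le-n-n_1}$. Let $P_r$ be the law of $W_r$ given the layout. Let $P_r^\otimes$ be the product of its $2r+1$ marginals.

Lemma~\ref{lem:one} tensorizes under $P_r^\otimes$. The total variation bound between $P_r$ and $P_r^\otimes$ is only polynomially small in $k$, which is not enough. We use domination instead.

\begin{lemma}\label{lem:dom}
There is a set $\Omega$, with $P_r(\Omega^c)$ negligible, such that $\mathbf 1_\Omega P_r\le e^\Lambda P_r^\otimes$. On $\Omega$, at most $2k$ of the $V_j$ lie outside $G$.
\end{lemma}

\begin{proof}
At level $j=0,1,\dots,\lceil\log_2(2r+1)\rceil$, partition the coordinates into consecutive groups of size $2^j$, the last possibly smaller. Whenever a group is the union of two groups $U,U'$ of the previous level, associate with it
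\[
\iota=\log\frac{dP_{UU'}}{d(P_U\otimes P_{U'})} .
\]
There are $2r$ such variables. Where none equals $+\infty$, the chain rule gives $P_r=\exp(\sum\iota)P_r^\otimes$. Each boundary between $U$ and $U'$ is an edge of an active frame. By symmetry, suppose that $U'=(V,U'')$, where $V$ belongs to that frame.

\emph{Each $\iota$ is usually small.} The block at the boundary enters only through its trace. By (B1) and (B2), $\beta(U,U')\le4\epsilon$. By (B3), $P_r(\iota>1/R)\le8R\epsilon$.

\emph{No $\iota$ is very large.} Let $E_1$ be the event that all entries of $V$ are at most $e^{4k}$ in absolute value. Its complement has probability at most $2m\ell\,\PP(|y_0|>e^{4k})$, which is negligible. Given $x$ and the other coordinates, the law of $V$ on $E_1$ is at most $e^{Cm\ell k}\lambda$ for a fixed probability measure $\lambda$. To construct $\lambda$, take in each block the counting measure for $o_B$, times the sum of Lebesgue measure and a point mass at zero. Then restrict the product to $E_1$ and normalize.

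Let $E_2$ be the event that $dP_{UU''}/d(P_U\otimes P_{U''})\le2$. By (B1) and (B3), its complement has probability at most $2\beta(m)$. Let $E_3$ be the event that the density of $\mathbf 1_{E_1}P_{VU''}$ with respect to $\lambda\otimes P_{U''}$ is at least $e^{-4k}$. Then $P_r(E_1\setminus E_3)\le e^{-4k}$. On $E_1\cap E_2\cap E_3$,
\[
P_{UU'}\le e^{Cm\ell k}P_{UU''}\otimes\lambda
\le2e^{Cm\ell k}P_U\otimes\lambda\otimes P_{U''}
\le2e^{Cm\ell k+4k}P_U\otimes P_{U'} .
\]
Since $\ell k=o(m)$, all the $\iota$ are at most $m^2$ outside an event of negligible probability.

\emph{Few $\iota$ exceed $1/R$.} Fix a level $j\ge1$. Groups in positions of equal parity are separated by at least one frame. By (B1), the probability that $k$ groups of a given parity have $\iota>1/R$ is at most $(8R^2\epsilon)^k+R\beta(m)$. This is negligible, because $R^2\epsilon\le m^{-4}$. Hence, outside an event of negligible probability,
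\[
\sum\iota\le2+2km^2\lceil\log_2(2R+1)\rceil\le\Lambda .
\]
The same parity argument applies to the events $V_j\notin G$, with the bound $(640Rm^2\epsilon)^k+R\beta(m)$.
\end{proof}

Let $g$ be as in Proposition~\ref{prop:key}, and set $\alpha=\max\{\|\E[g\mid\cA_n]\|_1,e^{-k}\}$. Define signed measures
\[
D_r=\E[g\,\mathbf 1\{W_r\in\cdot\}\mid\text{layout}],\qquad \Delta_r=A_1\cdots A_rD_r,
\]
where a subscript $j$ on a kernel means that it acts on $V_j$. Every $\Delta_r$ is a measure on the space of $(x_{\le-n-n_1},y_{\le0})$.

\begin{lemma}\label{lem:many}
For $0\le r\le R'$, $\|\Delta_r\|\le42\,\alpha\,(1-\theta/2)^r$.
\end{lemma}

\begin{proof}
Given $(x_{\le-n},y_{(-n,0]})$, the variable $g$ is independent of the record and the layout, and its conditional mean is $\E[g\mid\cA_n]$. Thus $\|D_r\|\le\alpha$. Also $|D_r|\le P_r$.

For $J\subset\{1,\dots,r\}$ with $|J|\le2k$, restrict $D_r$ to the part of $\Omega$ where $\{j:V_j\notin G\}=J$. Let $f_J$ be the density of this restriction with respect to $P_r^\otimes$. Then $|f_J|\le e^\Lambda$, so $\|f_J\|_p^p\le e\|f_J\|_1$. There are at most $(R+1)^{2k}\le e^\Lambda$ sets $J$. H\"older's inequality and $\alpha\ge e^{-k}$ give
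\[
\sum_J\|f_J\|_p\le e\cdot e^{\Lambda(1-1/p)}\alpha^{1/p}\le e^3\alpha .
\]
Apply Lemma~\ref{lem:one} to one coordinate at a time, using Fubini's theorem. This multiplies the $L_p$ norm of $f_J$ by at most
\[
(1+\theta)^{2k}(1-\theta/2)^{r-2k}\le2(1-\theta/2)^r .
\]
Since $L_p$ norms dominate $L_1$ norms, the part of $D_r$ on $\Omega$ contributes at most $2e^3\alpha(1-\theta/2)^r$. The remaining part contributes at most
\[
(1+\theta)^rP_r(\Omega^c)\le e^kP_r(\Omega^c)\le e^{-2k}\le\alpha(1-\theta/2)^r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We have $T_rD_r=D_{r-1}$ and $T=A+\theta\Pi$. Therefore
\begin{equation}\label{eq:tele}
\Delta_0=\Delta_{R'}+\theta\sum_{r=1}^{R'}A_1\cdots A_{r-1}\Pi_rD_r .
\end{equation}
The kernel $\Pi_r$ discards a whole frame. Let $D_r^+$ be the marginal of $D_r$ to the right of that frame. By (B1) and $|g|\le1$, the $r$th summand is within $2e^k\beta(m)$ in norm of
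\[
\operatorname{Law}(U_r\mid\text{layout})\otimes\sigma_r,\qquad
\sigma_r=T\nu\otimes A_1\cdots A_{r-1}D_r^+ .
\]
The second factor of $\sigma_r$ is a marginal of $\Delta_{r-1}$, so $\|\sigma_r\|\le\|\Delta_{r-1}\|$.

Now average \eqref{eq:tele} over the layout, grouping terms by the last time $t$ before the discarded frame. Whether a given frame is the $r$th active one depends only on the layout from that frame rightward, and so does $\sigma_r$. The conditional law of $U_r$ depends only on the layout to its left. These two parts of the layout are independent. Thus the left factor averages to the unconditional law $\mu_t$ of $(x_{\le-n-n_1},y_{\le t})$.

By Lemma~\ref{lem:many}, the mean of $\|\Delta_{R'}\|$ is at most $42\alpha(e^{-k/2}+e^{-R})$, and $\theta\sum_r\|\sigma_r\|\le84\alpha$. The approximation errors total at most $2ke^k\beta(m)=o(\alpha)$. Writing $D=\E[g\,\mathbf 1\{(x_{\le-n-n_1},y_{\le0})\in\cdot\}]$, we obtain the regeneration formula
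\[
\|D-D'\|=o(\alpha),\qquad D'=\sum_{t\ge-n-n_0}\mu_t\otimes\tau_t,\qquad\sum_t\|\tau_t\|\le84\alpha ,
\]
where $\tau_t$ is a signed measure on $y_{(t,0]}$.

Let a subscript $y$ denote the marginal on $y_{(-n-n_1,0]}$. Each $t$ in the sum is at least $b$ steps after $-n-n_1$. Lemma~\ref{lem:equiv}, shifted in time, gives $\|D'-\mathsf KD'_y\|\le84\alpha/2000$. Since $\mathsf K$ is a Markov kernel,
\[
\|D\|\le\|D_y\|+\frac{84\alpha}{2000}+o(\alpha)\le\|D_y\|+\frac\alpha{16}.
\]
Finally, $\|D\|=\|\E[g\mid\cA_{n+n_1}]\|_1$ and $\|D_y\|=\|\E[g\mid\cY_{n+n_1}]\|_1$.
\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:forget}}

Fix $f$ and a large $k$. Put $f_n=\E[f\mid\cY_n]$ and $\cE_f(n)=\|\E[f-f_n\mid\cA_n]\|_1$. If $n\le n'\le n''$, then $f_n$ is $\cY_{n''}$-measurable, and so
\begin{equation}\label{eq:mono}
\cE_f(n'')=\big\|\E[f-f_n\mid\cA_{n''}]-\E[f-f_n\mid\cY_{n''}]\big\|_1\le2\|\E[f-f_n\mid\cA_{n'}]\|_1 .
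\end{equation}

Suppose that $\cE_f\le\alpha$ on $[n,\infty)$, where $e^{-k}\le\alpha\le1$. The martingale $N_i=f_{n+in_1}-f_n$ satisfies $|N_i|\le1$ and $\|N_i\|_1\le\alpha$. Hence $\|N_i\|_{1+1/k}\le e\alpha$. Summing \eqref{eq:RX} with exponent $1+1/k$ gives
\[
\sum_i\|N_{i+1}-N_i\|_1^2\le ke^2\alpha^2 .
\]
So $\|N_{i+1}-N_i\|_1\le e\alpha/\sqrt k\le\alpha/8$ for some $i<k^2$.

Apply Proposition~\ref{prop:key} at $n+in_1$ to $g=f-f_{n+in_1}$. It gives $\|\E[g\mid\cA_{n+(i+1)n_1}]\|_1\le\alpha/8+\alpha/16$. By \eqref{eq:mono}, $\cE_f\le\alpha/2$ on $[n+k^2n_1,\infty)$.

Start from $n=1$ and $\alpha=1$, and repeat this at most $2k$ times. The result is
\[
\cE(n)\le e^{-k}\qquad\text{for all }n>2k^3n_1(k).
\]
Since $\log n_1(k)\le k^{o(1)}$, for any fixed $r$ we may take $k=\lceil r\log n\rceil$ when $n$ is large. In the bounded geometric case we may take $k=\lceil n^c\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

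We generate each sample from its conditional law given the past, as is done for chains with complete connections \cite{BFG}. Here that law depends weakly on the remote past only on average, so we must also show that suitable pasts occur often.

\paragraph{Predictors.}
Let $\psi(\cdot\mid y_{\le t})$ be the conditional density of $y_{t+1}$ given the whole past. Let $\psi_j(\cdot\mid y_{(t-j,t]})$ be its conditional density given the last $j$ samples. Both are mixtures of translates of $\varphi$, and we fix versions that are positive everywhere. Let $\mathsf d_j(t)$ be the $L_1(\RR^d)$ distance between them.

Apply Theorem~\ref{thm:forget} to $f=\varphi(v-s_1)/\sup\varphi$ and integrate over $|v|\le z$. This gives $\E\,\mathsf d_j(t)\le Cz^d\cE(j)+2\PP(|y_0|>z)$. Markov's inequality and a choice of $z$ then give $\E\,\mathsf d_j(t)\le C\cE(j)^{1/(d+1)}$. Thus
\[
\Psi(n)=\sum_{j\ge n}\E\,\mathsf d_j(0)
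\]
is rapidly decreasing, and is stretched exponential in the bounded geometric case.

\paragraph{Inputs.}
We use the Poisson coupling of densities; see \cite{AS}. Let $\xi_t$ be independent Poisson processes on $\RR^d\times(0,\infty)^2$ with Lebesgue intensity. For a density $\psi$, take the point $(v,z,\tau)$ of $\xi$ with least $\tau$ among those with $z\le\psi(v)$, and set $\Theta(\psi,\xi)=v$. Then $\Theta(\psi,\xi)$ has density $\psi$. The first point below $\max(\psi,\psi')$ is selected for both densities if it lies below $\min(\psi,\psi')$. Therefore
\begin{align}
\PP(\Theta(\psi,\xi)\ne\Theta(\psi',\xi))&\le\|\psi-\psi'\|_1,\label{eq:c1}\\
\PP(\Theta(\psi,\xi)=\Theta(\psi',\xi)\in dv)&\ge\tfrac12\min(\psi(v),\psi'(v))\,dv.\label{eq:c2}
\end{align}

The \emph{run} from a past $\mathbf a$ is defined by $y_{\le0}=\mathbf a$ and
\begin{equation}\label{eq:run}
y_t=\Theta(\psi(\cdot\mid y_{<t}),\xi_t)
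\end{equation}
for $t\ge1$. Started from a past with the stationary law, independent of the inputs, it reproduces the law of $y$. Two pasts \emph{merge} if their runs, with the same inputs, agree at all $t\ge1$.

Let $\err_n(\mathbf a)$ be the expectation of $\sum_{j\ge0}\mathsf d_{n+j}(j)$ along the run from $\mathbf a$. Its stationary mean is $\Psi(n)$. If $\mathbf a$ and $\mathbf a'$ share their last $n$ entries, summing \eqref{eq:c1} over the time of first disagreement gives
\begin{equation}\label{eq:merge}
\PP(\mathbf a,\mathbf a'\text{ do not merge})\le\err_n(\mathbf a)+\err_n(\mathbf a').
\end{equation}

\paragraph{Good pasts.}
We have $\PP(\err_j(y_{\le j})>1/4)\le4\Psi(j)\to0$. By Lemma~\ref{lem:equiv}, the probability also tends to zero under the product law $P^\circ$. Choose $j$, and then $\eta\in(0,1)$, so that each of the events
\[
\err_j(y_{\le j})>\frac14,\qquad
\min_{0\le i<j}\frac{\psi(y_{i+1}\mid y_{\le i})}{\psi_i(y_{i+1}\mid y_{[1,i]})}<\eta
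\]
has $P^\circ$-probability at most $0.01$. Say that a word $y_{[1,j]}$ \emph{fits} the past $y_{\le0}$ if neither event occurs. Call a past \emph{good} if the words that fit it have stationary probability at least $3/4$. By Markov's inequality, good pasts have probability at least $0.92$.

For two good pasts, the words that fit both have stationary probability at least $1/2$. By \eqref{eq:c2}, both runs begin with the same such word with probability at least $(\eta/2)^j/2$. By \eqref{eq:merge}, they then agree forever with probability at least $1/2$. So any two good pasts merge with probability at least $c_0=(\eta/2)^j/4$.

\paragraph{Localization.}
Call a past \emph{$n$-regular} if $\err_n\le c_0/8$. Call a word of length $n$ \emph{promising} if, given that the past ends in this word, the past is both good and $n$-regular with positive probability. For large $n$, promising words have probability at least $0.92-8\Psi(n)/c_0\ge0.9$.

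An $n$-regular past that ends in a promising word shares that word with some good $n$-regular past. By \eqref{eq:merge}, the two merge except with probability $c_0/4$. Hence any two $n$-regular pasts that end in promising words merge with probability at least $c_0/2$.

\paragraph{Coalescence.}
Run $y$ and $y'$ from independent stationary pasts with the same inputs. Inspect them at the times $t_i=2in$, for $1\le i\le n$. By (B1) and Hoeffding's inequality, each copy ends in a promising word at $3n/4$ or more of these times, except with probability $e^{-cn}+n\beta(n)$. All $2n$ inspected pasts are $n$-regular except with probability $16n\Psi(n)/c_0$. Outside these events, at least $n/2$ of the times are \emph{eligible}, meaning that both pasts are $n$-regular and end in promising words.

At an eligible time, the conditional probability that the next $n$ samples agree is at least $c_0/2$. The outcome is known before the next inspection. Thus the probability of $n/2$ eligible times without a success is at most $(1-c_0/2)^{n/2}$. By \eqref{eq:merge}, agreement on $(t_i,t_i+n]$ followed by a later disagreement has probability at most $2\Psi(n)$. Altogether,
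\[
\pi(3n^2)\le Ce^{-cn}+Cn\big(\beta(n)+\Psi(n)\big),
\]
which gives both of the stated rates.

\paragraph{The stationary representation.}
Start the recursion \eqref{eq:run} from a stationary past at time $-N$. The resulting laws of $(y,\xi_{>-N})$ are consistent as $N$ grows. They define a stationary pair $(y,\xi)$ in which \eqref{eq:run} always holds and $\xi_{>t}$ is independent of $(y,\xi)_{\le t}$. Sampling $\xi$ given $y$ realizes this pair on an extension of the original space.

Given $\xi_{>0}$, the variables $y_n$ and $y_n'$ are independent, with a common law that depends only on $\xi_{[1,n]}$. By the inequalities of Jensen and H\"older,
\[
\|y_n-\E[y_n\mid\xi_{>0}]\|_q=\|y_n-\E[y_n\mid\xi_{[1,n]}]\|_q\le\|y_n-y_n'\|_q\le2M_{2q}\pi(n)^{1/(2q)} .
\]
The right side tends to zero. By stationarity, $y_t$ is therefore a fixed measurable function of $\xi_{\le t}$. Replacing $\xi_{\le0}$ with an independent copy produces the run $y'$ considered above. The display is the claimed bound on $\gamma_q(n)$, and it is summable in $n$. \qed

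\subsection{Proof of Corollary~\ref{cor:two}}

Write $w=w'+w''$, with independent Gaussian noises of half the covariance, and let $\tilde x_t=s_t+w'_t$. By Theorem~\ref{thm:main}, it suffices to verify A1 for $\tilde x$.

Fix $n$ and put $r=\lfloor n/3\rfloor$. Replace $s_t$ by $\E[s_t\mid x_{[t-r_t,t+r_t]}]$, where $r_t=r-t$ for $t\le0$ and $r_t=r+t-n-1$ for $t>n$. Translating a fixed Gaussian law by $v$ changes it by at most $C|v|$ in $\TV$. So the law of $(\tilde x_{\le0},\tilde x_{>n})$ changes by at most $C\sum_{j\ge r}\exp(-cj^a)$. The two modified halves depend on parts of $x$ separated by at least $r$ samples. Now (B1) and (B2) give A1. \qed

\subsection{Proof of Corollary~\ref{cor:spec}}

Corollary~1 of \cite{ZL25} gives the second inequality for every stationary zero-mean $L$-mixing process. Its constant depends only on $q$, $M_{4q}$, $\Gamma_{4q}$ and $\lfloor(M-1)/K\rfloor$. We have shown that $y$ is such a process.

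Since the window is a unit vector, $\E[\hat\Phi_k^y(\omega)\mid x]=\hat\Phi_k^s(\omega)+\operatorname{Cov}(w_0)$. The first inequality follows by the conditional Jensen inequality. \qed

\section{A Noise-Free Counterexample}\label{sec:ex}

This section proves Theorem~\ref{thm:ex}. The signal contains signs with a tiny bias, determined by a parity of earlier signs. Omitting a few samples hides the bias, so the signal mixes quickly. An $L$-mixing representation would have to remove the bias exactly, and its residuals would then reveal too much about the past.

\paragraph{One component.}
Fix an integer $n\ge2$ and $\eta\in(0,1]$. Let $L=2^n$ and $\varepsilon=\sqrt{\eta/L}$. Take a set $I\subset\{n,\dots,L\}$ containing $L$. Let $\kappa_t$ be i.i.d.\ uniform signs, and put $\chi_t=\prod_{i\in I}\kappa_{t-i}$. Given $\kappa$, let $b_t$ be independent signs with means $\varepsilon\chi_t$.

Consider a gap $[1,g]$, with $g\ge0$. Given the signs $\kappa_t$ outside the gap, the density of $b_{(g,g+L]}$ with respect to the uniform law is
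\[
\sum_J\varepsilon^{|J|}\prod_{t\in J}b_t\chi_t .
\]
The sum is over those $J\subset(g,g+L]$ for which each of $\kappa_1,\dots,\kappa_g$ has an even exponent in $\prod_{t\in J}\chi_t$. Let $X(g)$ be the sum of $\varepsilon^{2|J|}$ over the nonempty such $J$. By orthogonality, replacing $b_{(g,g+L]}$ with independent uniform signs changes the law of the data outside the gap by at most $\frac12\sqrt{X(g)}$ in $\TV$. After this replacement, the two sides of the gap are independent. By (B2), the process $(\kappa,b)$ has $\beta(g)\le\frac32\sqrt{X(g)}$.

Choose $I$ at random, including each of $n,\dots,L-1$ independently with probability $1/2$. Let $t_0=\min J$. If $t_0>L$, then $\kappa_{t_0-L}$ lies in the gap and has exponent one, so $J$ does not contribute. Suppose that $t_0\le L$. The exponent of $\kappa_i$ is $\sum_{t\in J}\mathbf 1_I(t-i)$. For $i=1,\dots,\min(g,t_0-n)$, these exponents have independent uniform parities, because each involves the new variable $\mathbf 1_I(t_0-i)$. So $J$ contributes with probability at most $2^{-g}+2^{n-t_0}$, and
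\[
\E X(g)\le\sum_{g<t_0\le L}\varepsilon^2(1+\varepsilon^2)^L\,(2^{-g}+2^{n-t_0})\le2e\eta\,2^{-g}.
\]
Hence some $I$ satisfies $\sum_g(3/2)^gX(g)\le8e\eta$. Fix this $I$. Then $\beta(g)\le8\sqrt\eta\,(2/3)^{g/2}$ for all $g$.

\paragraph{The signal.}
Take independent components $(\kappa^j,b^j)$, $j\ge1$, with $\eta_j=4^{-j}$ and $n_j=100^j$. Set
\[
s_t=\sum_{j\ge1}\big(3^{1-2j}\kappa_t^j+3^{-2j}b_t^j\big).
\]
This process is stationary, has mean zero and is bounded by $1/2$. Mixing coefficients are subadditive over independent components, so $\beta(g)\le8(2/3)^{g/2}$.

Two such expansions that first differ in digit $i$ are at least $3^{-i}$ apart. Thus $\kappa_t^j$ and $b_t^j$ are functions of $s_t$ with Lipschitz constant $C_j=2\cdot9^j$. These functions extend to $\RR$ with the same constant.

\paragraph{Failure of $L$-mixing.}
Suppose that $\Gamma_2<\infty$ for some $(\cF,\cF^+)$. Since $\gamma_2$ is nonincreasing, $\gamma_2(n)\le\Gamma_2/n$. Fix $j$ and drop it from the notation for the component. Shift time so that the process is defined from time $-L$ onward. By the Lipschitz bound, each of $\kappa_t$ and $b_t$ is within $C_j\gamma_2(\tau)$ in $L_2$ of its conditional mean given $\cF^+_{t-\tau}$.

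Let $\mathcal I$ be the mutual information between $\kappa_{[-L,0]}$ and $\big(\cF_0^+,(\kappa,b)_{[1,L]}\big)$. The vector $\kappa_{[-L,0]}$ is independent of $\cF_0^+$, and the entropy of a sign in nats is at most its standard deviation. Therefore
\[
\mathcal I\le H\big((\kappa,b)_{[1,L]}\mid\cF_0^+\big)\le2C_j\Gamma_2 .
\]

For $n\le t\le L$ let $u_t=b_t-\E[b_t\mid\cF^+_{t-n}]$. These residuals are determined by $\cF_0^+$ and $b_{[1,L]}$. There are $L'=L-n+1\ge L/2$ of them. The sign $\chi_t$ has mean zero and is $\cF_{t-n}$-measurable, so
\[
\E\sum_tu_t\chi_t=L'\varepsilon,\qquad \E\sum_tu_t^2\le L'C_j^2\Gamma_2^2/n^2 .
\]

Now replace $\kappa_{[-L,0]}$ with an independent copy in the definition of $\chi$, keeping the residuals. Each $\chi_t$ contains the factor $\kappa_{t-L}$, which appears in no later $\chi$. So $\chi_n,\dots,\chi_L$ become i.i.d.\ uniform signs, independent of the residuals. Under this product law, $\exp(\lambda\sum_tu_t\chi_t-\frac{\lambda^2}2\sum_tu_t^2)$ has mean at most one for every real $\lambda$. The Donsker--Varadhan inequality gives
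\[
\lambda L'\varepsilon-\frac{\lambda^2}{2}\,\frac{L'C_j^2\Gamma_2^2}{n^2}\le\mathcal I\le2C_j\Gamma_2 .
\]
Optimizing over $\lambda$ yields $\eta/2\le L'\varepsilon^2\le4C_j^3\Gamma_2^3/n^2$. Inserting the parameters,
\[
\Gamma_2^3\ge\frac1{64}\Big(\frac{10^4}{4\cdot729}\Big)^j\qquad\text{for every }j .
\]
This contradicts $\Gamma_2<\infty$. \qed

\section{Conclusion and Future Work}\label{sec:concl}

Geometric $\beta$-mixing does not imply $L$-mixing. For signals with all moments, it does so after an arbitrarily small amount of Gaussian noise is added. Results proved for $L$-mixing data, or under polynomial decay of physical dependence, therefore apply to such measurements without a model for the signal.

The constants in the proofs are not explicit, because Lemma~\ref{lem:equiv} is qualitative. Making them explicit would give computable error bounds. We have also not determined the slowest mixing rate for which Theorem~\ref{thm:main} holds, or whether noise with compact support suffices.

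\end{document}
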